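\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sX}{\mathcal X}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sH}{\mathcal H}
\newcommand{\sD}{\mathcal D}
\newcommand{\sW}{\mathcal W}
\newcommand{\sL}{\mathcal L}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\rank}{rank}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\ST}{\mathrm{ST}}

\title{A Characterization of Learnability for\\
Prediction Sets of Optimal Average Size}
\author{Claude}
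\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the classes of set-valued predictors for which a learner can
match both the coverage and the average set size of the best predictor in the
class, under every distribution. Such a characterization was known for lists
of a fixed size. When the size varies with the input and only its average is
constrained, the known conditions were merely sufficient. We introduce a
scale-sensitive combinatorial parameter, the \emph{size dimension}, and prove
that it characterizes learnability under a size budget, under a coverage
requirement, and under a size penalty. The sample complexity is linear in the
dimension, up to a polynomial change of scale and factors polynomial in the
accuracy. It does not depend on the number of labels or on the sizes of the
sets, which may be unbounded. For every class, the dimension also determines
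the best factor within which the optimal average size can be approximated.
The main step is a padding reduction that turns a constraint on size into a
requirement to cover dummy labels. A tree version of the dimension gives the
corresponding characterization for online prediction.
\end{abstract}

\section{Introduction}

A set-valued classifier answers each input with a set of plausible labels. It
is judged by how often the set contains the true label and by how large the
set is. There is usually no reason for all the sets to have the same size.
One label may suffice for an easy input, while an ambiguous input may call for
dozens. For this reason, work on confidence sets and conformal prediction
measures the \emph{average} size. One either maximizes coverage under a budget
on the average size \citep{denis}, or minimizes the average size at a
prescribed level of coverage \citep{sadinle}.

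No distribution-free method can compete with all set predictors \citep{gao}.
It is therefore natural to fix a class $\sH$ and to compete with its best
member. This leads to the basic question of learning theory for this setting:
\emph{for which classes $\sH$ can the best trade-off between coverage and
average size be learned?}

Earlier work answers this question in part. Guarantees for minimum-volume sets
and for efficient conformal prediction rest on uniform convergence
\citep{scott,bai,gao}. They typically assume that the coverage events have
finite VC dimension and, when there are inputs, that the sizes converge
uniformly as well. These conditions are not necessary. Exact characterizations
are known when the size is fixed. The DS dimension of \citet{daniely}
characterizes multi-class learnability \citep{brukhim}, and its list version
characterizes learnability with lists of a given length \citep{charikar}; see
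also \citep{waknine}. The dependence of the sample complexity on these
dimensions was recently shown to be linear \citep{pabbaraju}, using an
algebraic method of \citet{hanneke26}. Online learning with lists of a fixed
length was characterized by \citet{moran}. However, the fixed-size theory does
not address the difficulty of deciding \emph{where} a set should be large. A
class whose sets all lie in $\{1,2\}$ is trivial for lists of length two, and
yet its average size may be impossible to match.

It is not evident that a dimension exists for this problem. Broad families of
dimensions have been ruled out for two neighboring problems, covering a
distribution by a finite set \citep{emx} and learning a distribution
\citep{lechner}. \citet{cohen} raise the same concern for learning sets under
precision and recall losses.

In this paper, we answer the question for all classes of predictors with finite
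output sets. We define the \emph{size dimension} $\SD_{c,\gamma}(\sH)$, where
$\gamma$ is a scale and $c\geq1$ is the factor by which the learner may exceed
the optimal average size. The main case is $c=1$. We show that $\sH$ is
learnable with factor $c$ if and only if $\SD_{c,\gamma}(\sH)$ is finite for
every $\gamma>0$, with upper and lower bounds on the sample complexity that are
both linear in the dimension. To our knowledge, this is the first necessary and
sufficient condition for this problem. It contains the characterizations of
multi-class and list learnability as special cases, in their versions for
randomized predictors with a bounded average list size. It also shows that
finite VC dimension of the coverage events suffices without any assumption on
the sizes, and that unlabeled data never makes an unlearnable class learnable.

The upper bound uses a reduction to lists of a fixed size. We enlarge the label
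space with dummy labels and ask a list learner to cover a random dummy at the
inputs where the comparator's set is small. A list that covers most of the
dummies has little room left for real labels. Thus, a guarantee on coverage
becomes a guarantee on size. The size dimension is the obstruction to learning
these padded lists, and we prove that it is also an obstruction for every other
learner.

Section~\ref{sec:problem} defines the learning problems and the dimension.
Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:theory}
states the characterization, its consequences and its online counterpart. All
proofs are in the appendix.

\section{Set prediction with an average-size constraint}
\label{sec:problem}

We first state three versions of the learning problem
(Section~\ref{sec:formulation}) and then define the dimension that governs all
three (Section~\ref{sec:dimension}).

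\subsection{Problem formulation}
\label{sec:formulation}

\textbf{Setting.} Let $\sX$ be a countable input space and $\sY$ a countably
infinite label space. Countability serves only to avoid questions of
measurability. A hypothesis $h$ maps each $x\in\sX$ to a finite, possibly
empty, set $h(x)\subset\sY$, and $\sH$ is any non-empty class of hypotheses.
The class may use only finitely many labels, in which case the remaining labels
of $\sY$ model outcomes outside its vocabulary. For a distribution $\sD$ over
$\sX\times\sY$ and a set predictor $g$, we write
\[
\err(g)=\P[y\notin g(x)],\qquad \size(g)=\E|g(x)|,\qquad
\sL_\lambda(g)=\err(g)+\lambda\size(g).
\]
The last quantity is the usual size-penalized loss \citep{ha,cortes}. A learner
receives an i.i.d.\ sample from $\sD$. Its output need not belong to $\sH$, and
it may be a randomized predictor, in which case $\err$ and $\size$ also average
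over the predictor's coins.

\textbf{Learning problems.} Fix a factor $c\geq1$ and an accuracy $\e>0$. We
use the convention $\inf\emptyset=+\infty$.
\begin{itemize}
\item[(B)] \emph{Budget.} Given $k>0$, return $g$ with $\size(g)\leq ck$ and
$\err(g)\leq\inf\{\err(h): h\in\sH,\ \size(h)\leq k\}+\e$.
\item[(C)] \emph{Coverage.} Given $\alpha\in[0,1]$ such that
$k^*=\inf\{\size(h): h\in\sH,\ \err(h)\leq\alpha\}$ is finite, return $g$ with
$\err(g)\leq\alpha+\e$ and $\size(g)\leq ck^*$.
\item[(P)] \emph{Penalty.} Given $\lambda>0$, return $g$ with
$\sL_\lambda(g)\leq\inf_{h\in\sH}\sL_{c\lambda}(h)+\e$.
\end{itemize}
For $\e,\delta\in(0,1/2]$, we denote by $m_{\rm B}(\e,\delta)$,
$m_{\rm C}(\e,\delta)$ and $m_{\rm P}(\e,\delta)$ the smallest sample size with
which the corresponding problem can be solved with probability at least
$1-\delta$, for every $\sD$ and every value of the given parameter. A problem
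is \emph{learnable with factor $c$} if this number is always finite. Problem
(B) is agnostic list learning in which only the average length of the list is
bounded.

\subsection{The size dimension}
\label{sec:dimension}

Let $W\subseteq\Sigma^d$ be a set of words over an alphabet $\Sigma$. The
\emph{line} through $w\in W$ in direction $i$ is the set of words of $W$ that
agree with $w$ outside coordinate $i$. We say that a line \emph{contains} a
letter if one of its words has that letter in coordinate $i$.

Let $\star$ be a symbol outside $\sY$, and let $0\leq t\leq B$ with $B>0$. A
word $w\in(\sY\cup\{\star\})^d$ is \emph{$(t,B)$-realized} at
$(x_1,\ldots,x_d)$ if some $h\in\sH$ satisfies, for all $i$,
\[
|h(x_i)|\leq t\ \text{ if } w_i=\star,
\qquad\qquad
w_i\in h(x_i)\text{ and }|h(x_i)|\leq B\ \text{ if } w_i\in\sY .
\]

\begin{definition}[Size dimension]
\label{def:sd}
Let $c\geq1$ and $\gamma\in(0,1]$. A sequence $(x_1,\ldots,x_d)$ of inputs, not
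necessarily distinct, is \emph{$(c,\gamma)$-shattered} if there are $t$, $B$
and a finite non-empty set $W$ of $(t,B)$-realized words such that
\[
\text{every line of $W$ contains $\star$ and more than $c(t+\gamma B)$ labels.}
\]
The \emph{size dimension} $\SD_{c,\gamma}(\sH)$ is the supremum of the lengths
of the $(c,\gamma)$-shattered sequences.
\end{definition}

A line describes what remains uncertain at $x_i$ once all other coordinates are
known. The letter $\star$ says that the comparator may be spending only $t$
labels at $x_i$. The other letters say that more than $ct$ labels are needed to
be sure of covering what the comparator covers. The scale $\gamma$ measures
this gap relative to the largest sets involved, and the dimension is
non-increasing in $\gamma$. The use of lines follows \citet{daniely}, and the
use of one threshold for all coordinates follows the $V_\gamma$ dimension of
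\citet{alon}.

\section{The padding algorithm}
\label{sec:algorithm}

We describe the algorithm for problem (B); the other two problems reduce to it.
It calls a learner for lists of a fixed size, whose guarantee is stated in
Lemma~\ref{lem:list}. That learner works with a \emph{word class} $\sW$ over a
countable alphabet $\Sigma$, that is, a set of finite sequences of pairs in
$\sX\times\Sigma$ that is closed under permuting and deleting pairs. We write
$\sW(x_1,\ldots,x_n)$ for the set of words $w$ such that
$((x_i,w_i))_{i\leq n}\in\sW$.

Fix an integer $L\geq40$, and let $\gamma=1/L$ and $d=\SD_{c,\gamma}(\sH)$. For
a given $B>0$, define
\[
t_j=j\gamma B,\qquad k_j=\lfloor c(t_j+\gamma B)\rfloor\quad(1\leq j\leq L),
\qquad K=k_L\leq2cB .
\]

\textbf{Advice.} The \emph{level} of $x$ for a hypothesis $h$ is the least
$j\in\{1,\ldots,L\}$ with $|h(x)|\leq t_j$, and is $\infty$ if $|h(x)|>B$. An
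example $(x,y)$ is \emph{active} if $y\in h(x)$ and the level of $x$ is finite.
The \emph{advice} for an example consists of its level and of whether it is
active. The next two steps use two samples $S_1,S_2$ of $n=4dL^2$ examples
each, together with their advice. They return the empty predictor if $K=0$.

\textbf{Menu.} Let $\sW_L$ be the class of $(B,B)$-realized words without
$\star$. We run the list learner for $\sW_L$, with list size $K$, on the active
examples of $S_1$. Following \citet{brukhim}, we call its output $M$ a menu.

\textbf{Padding.} Let $\Delta$ be a set of $K$ dummy labels disjoint from
$\sY$. For $j<L$, let $\sW_j$ be the class of words over $\sY\cup\Delta$ in
which every letter $w_i\in\sY$ belongs to $M(x_i)$, and which become
$(t_j,B)$-realized when every dummy is replaced by $\star$. For each example
$(x,y)$ of $S_2$ we toss a fair coin.
\begin{itemize}
\item On heads, we keep $(x,y)$ if it is active and $y\in M(x)$.
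\item On tails, we keep $(x,u)$, with $u$ uniform in $\Delta$, if the level of
$x$ is at most $j$.
\end{itemize}
We run the list learner for $\sW_j$, with list size $K+k_j$, on the examples
kept, and call its output $G_j$. The \emph{base predictor} is
\[
g(x)=M(x)\cap G_1(x)\cap\cdots\cap G_{L-1}(x).
\]

\textbf{Thinning.} The \emph{bin} of $x$ is
$\lceil|g(x)|/(c\gamma B)\rceil\in\{0,\ldots,2L\}$. A \emph{thinning} of $g$
assigns to each bin a probability in $\{0,\gamma,2\gamma,\ldots,1\}$, and
replaces $g(x)$ by $\emptyset$ with the probability assigned to the bin of $x$.

\textbf{Selection.} The learner knows neither the advice nor the right value of
$B$, so it enumerates them, as in the reduction of \citet{hopkins}. It draws
$\lceil\log_2(2/\delta)\rceil$ independent pairs $(S_1,S_2)$. For each pair,
each $B=2^ik$ with $1\leq2^i\leq L/8$, and each possible advice string, it forms
all thinnings of the base predictor. These are the \emph{candidates}. On a fresh
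sample, it accepts the candidates whose empirical size is at most
$ck-2c\gamma B$. It returns an accepted candidate of least empirical error, or
the empty predictor if none is accepted.

\section{Theoretical guarantees}
\label{sec:theory}

We first recall the guarantee for lists of a fixed size. We then present the
characterization, its consequences and its online version.

\subsection{Preliminaries}

For an integer $\ell\geq1$, an \emph{$\ell$-pseudo-cube} is a finite non-empty
set of words all of whose lines have more than $\ell$ words. The dimension
$\DS_\ell(\sW)$ of a word class is the supremum of the $n$ such that some
$\sW(x_1,\ldots,x_n)$ contains an $\ell$-pseudo-cube \citep{daniely,charikar}.

\begin{lemma}
\label{lem:list}
Assume that $\DS_\ell(\sW)\leq d$. Then there is a randomized rule that maps
each sequence $S$ to a function $G_S$, with $G_S(x)\subseteq\Sigma$ and
$|G_S(x)|\leq\ell$ for all $x$, and that has the following property. Let
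$Z_1,\ldots,Z_{n+1}$ be i.i.d.\ with values in
$(\sX\times\Sigma)\cup\{\mathrm{discard}\}$, and assume that those not
discarded form a member of $\sW$ almost surely. Let $S$ consist of the pairs
among $Z_1,\ldots,Z_n$. Then
\[
\P\big[Z_{n+1}\text{ is a pair $(x,a)$ with }a\notin G_S(x)\big]
\leq\frac{d}{n+1}.
\]
\end{lemma}

The rule is the one-inclusion predictor \citep{haussler,charikar}. The bound
follows from the density theorem of \citet{pabbaraju}, which builds on a
spanning lemma of \citet{hanneke26}. We claim no novelty for it, and reproduce
the argument in Appendix~\ref{app:list} in the form that we need. It is
essential here that the bound does not depend on $\ell$.

\subsection{Characterization of learnability}

The following lemma links the size dimension to the lists used by the
algorithm.

\begin{lemma}[Padding]
\label{lem:padding}
Fix $B>0$, $h\in\sH$ and $\sD$, and let $g$ be the base predictor computed with
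the true advice for $h$. With probability at least $1/2$,
\[
\P\big[y\in h(x),\ |h(x)|\leq B,\ y\notin g(x)\big]\leq\gamma
\quad\text{and}\quad
\E\big(|g(x)|-c\min\{|h(x)|,B\}\big)_+\leq4c\gamma B .
\]
\end{lemma}

The proof is given in Appendix~\ref{app:padding}. Thinning removes the additive
term $4c\gamma B$ at a small cost in coverage, which yields our upper bound.

\begin{theorem}[Upper bound]
\label{thm:upper}
For every class $\sH$, every $c\geq1$ and all $\e,\delta\in(0,1/2]$, each of
$m_{\rm B}(\e,\delta)$, $m_{\rm C}(\e,\delta)$ and $m_{\rm P}(\e,\delta)$ is at
most
\[
O\left(\frac{\SD_{c,\e/200}(\sH)+1}{\e^4}\,\log\frac1{\e\delta}\right),
\]
where the implied constant is absolute.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. Note that the guarantees on the
size in (B) and (C) have no slack. For $c=1$, the average size is at most $k$,
respectively $k^*$. The bound is also independent of $k$, $k^*$ and $\lambda$,
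and needs no assumption on the tail of $|h(x)|$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $c\geq1$ and $\gamma\in(0,1]$. If $\e,\delta\leq\gamma^2/100$, then
\[
m_{\rm P}(\e,\delta)\geq\frac{\gamma}{8}\,\SD_{c,\gamma}(\sH).
\]
If $\e,\delta\leq\gamma^2/400$, the same bound holds for $m_{\rm B}$ and
$m_{\rm C}$, up to an additive term $O(\e^{-2}\log\frac1{\e\delta})$. These
bounds hold even for learners that are given the marginal distribution of $x$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. It draws a random word from a
shattering family, with a large weight on $\star$. This weight has two effects.
The comparator's average size stays close to $t$, and every label becomes too
unlikely to be worth its penalty to the learner. The two theorems together give
our main result.

\begin{theorem}[Characterization]
\label{thm:main}
For every class $\sH$ and every $c\geq1$, the following are equivalent:
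\begin{enumerate}
\item problem {\rm(B)} is learnable with factor $c$;
\item problem {\rm(C)} is learnable with factor $c$;
\item problem {\rm(P)} is learnable with factor $c$;
\item one of these problems is learnable with factor $c$ when the marginal
distribution of $x$ is known;
\item $\SD_{c,\gamma}(\sH)<\infty$ for all $\gamma\in(0,1]$.
\end{enumerate}
Moreover, if these conditions hold for some $c$, there is a smallest such $c$.
\end{theorem}

For the last statement, observe that $t\leq B$ and $\gamma\leq1$ imply
$(1+\gamma/3)(t+\gamma B/2)\leq t+\gamma B$. Hence
$\SD_{c,\gamma}\leq\SD_{c(1+\gamma/3),\gamma/2}$, and condition 5 holds for $c$
whenever it holds for all larger factors.

\subsection{Consequences and examples}

We now compare the characterization with earlier conditions. The proofs for this
section are given in Appendix~\ref{app:consequences}.

\begin{corollary}
\label{cor:vc}
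If the coverage events $\{(x,y):y\in h(x)\}$, $h\in\sH$, have VC dimension $v$,
then $\SD_{1,\gamma}(\sH)=O((v+1)/\gamma^5)$. In particular, $\sH$ is learnable
with factor one.
\end{corollary}

No condition on the functions $x\mapsto|h(x)|$ is needed. Such a condition does
not follow from $v<\infty$: if different hypotheses use disjoint labels, then
$v\leq1$ while these functions are arbitrary.

\begin{proposition}
\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] If every $h(x)$ is a singleton, $\ell$ is a positive integer and
$\gamma<1/\ell$, then $\SD_{\ell,\gamma}(\sH)$ is the dimension $\DS_\ell$ of
the corresponding multi-class hypothesis set.
\item[(b)] If $|h(x)|\leq s$ for all $h$ and $x$, where $s\geq1$ is an integer,
then $\SD_{1,\gamma}(\sH)$ takes the same value for all $\gamma<1/s$.
\item[(c)] Let $0\leq a<b$ be integers, let $\sX$ be infinite, and let $\sH$
consist of all maps with $h(x)\in\{[a],[b]\}$, where $[a]=\{1,\ldots,a\}$. Then
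$\sH$ is learnable with factor $c$ if and only if $ca\geq b$.
\item[(d)] Let $\sX$ be a single point and let $\sY_2,\sY_3,\ldots$ be disjoint
blocks with $|\sY_q|=q^2$. Let $\sH$ consist of the subsets of some $\sY_q$ that
omit at most $q$ of its labels. Then the coverage events have infinite VC
dimension, and $\SD_{1,\gamma}(\sH)=\Theta(\gamma^{-2})$ as $\gamma\to0$.
\end{enumerate}
\end{proposition}

Part (a) recovers the dimensions of \citet{daniely} and \citet{charikar}. Part
(b) shows that a single number decides learnability with factor one when the
sets are bounded. In part (c), the constant list $[b]$ covers everything that
the class covers, and the obstruction comes entirely from the letter $\star$.
The class of part (d) is learnable although its coverage does not converge
uniformly. It also shows that the scale cannot be dropped from
Definition~\ref{def:sd}.

Problem (C) asks for a learner at every level $\alpha$, whereas applications
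often use one level, such as $\alpha=0.1$. The two requirements coincide as soon
as the class has one trivial input.

\begin{proposition}
\label{prop:level}
Assume that there is a pair $(x_0,y_0)$ with $h(x_0)=\{y_0\}$ for all
$h\in\sH$, and fix $\alpha\in(0,1)$. Then problem {\rm(C)} is learnable with
factor one at the single level $\alpha$ if and only if
$\SD_{1,\gamma}(\sH)<\infty$ for all $\gamma$.
\end{proposition}

\subsection{Online prediction}

In round $s=1,\ldots,T$, an online learner sees $x_s$, outputs a finite set
$g_s$, and then sees $y_s$. Its regret with factor $c$ is
\[
\E\sum_{s=1}^T\big(1_{y_s\notin g_s}+\lambda|g_s|\big)
-\inf_{h\in\sH}\sum_{s=1}^T\big(1_{y_s\notin h(x_s)}+c\lambda|h(x_s)|\big).
\]
Let $R_c(T)$ be the supremum over $\lambda>0$ of the minimax regret against
sequences fixed in advance.

A \emph{$(t,B)$-tree} is a finite rooted tree with all leaves at the same depth.
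Each internal node carries an input. Its outgoing edges carry distinct letters,
namely $\star$ and more than $c(t+\gamma B)$ labels. The word along each path
from the root to a leaf must be $(t,B)$-realized at the inputs of that path. Let
$\ST_{c,\gamma}(\sH)$ be the supremum, over $t$ and $B$, of the depths of such
trees.

\begin{theorem}
\label{thm:online}
If $T\leq\ST_{c,\gamma}(\sH)$, then $R_c(T)\geq\gamma^2T/12$. For every integer
$L\geq1$, with $d=\ST_{c,1/L}(\sH)$,
\[
R_c(T)\leq\frac{3T}{\sqrt L}+2dL+\sqrt{2T(dL+1)\ln(2LT+1)} .
\]
Thus, $R_c(T)=o(T)$ if and only if $\ST_{c,\gamma}(\sH)<\infty$ for all
$\gamma\in(0,1]$.
\end{theorem}

The proof is given in Appendix~\ref{app:online}. It adapts the list version of
the standard optimal algorithm \citep{moran} and the expert constructions of
\citet{bendavid09} and \citet{hanneke23}. For a single bounded loss, online
learnability is also characterized by the sequential minimax dimension of
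\citet{raman}, whose definition quantifies over the learner's mixed strategies.
The condition above only counts labels, is uniform in $\lambda$, and covers
every factor $c$.

\section{Conclusion}

We showed that one combinatorial parameter decides whether prediction sets of
optimal average size can be learned, whether the goal is stated through a
budget, a coverage level or a penalty. The same parameter identifies the best
approximation factor for each class, and its tree version settles the online
problem. The results hold for sets of unbounded size, because padding reduces
the problem to list learning with an error bound that does not depend on the
length of the lists.

\appendix

\section{Proof of Lemma~\ref{lem:list}}
\label{app:list}

\begin{proof}
Fix $x=(x_1,\ldots,x_r)$ and a finite set $U\subseteq\sW(x)$. Identify the
letters with distinct real numbers, so that each monomial $\prod_iw_i^{a_i}$ is
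a function on $U$. Call an exponent \emph{heavy} if it is at least $\ell$.

\textbf{Step 1: spanning.} We show that the monomials with at most $d$ heavy
exponents span $\mathbb R^U$. Let $I$ be a set of $d+1$ coordinates, and let
$U_I$ be the projection of $U$ onto $I$. Consider the functions
$f(w_{I\setminus\{i\}})\,w_i^a$ on $U_I$, with $i\in I$, $0\leq a<\ell$ and $f$
arbitrary. If $\phi$ is orthogonal to all of them, then
$\sum_{w\in e}\phi(w)w_i^a=0$ for every line $e$ in direction $i$ and every
$a<\ell$. Since Vandermonde matrices are invertible, the support of $\phi$ meets
each line in no word or in more than $\ell$ words. A non-empty support would be
an $\ell$-pseudo-cube on $d+1$ coordinates, so $\phi=0$.

These functions therefore span $\mathbb R^{U_I}$, and each $f$ can be written as
a polynomial. It follows that every monomial in the variables of $I$ agrees on
$U$ with a combination of monomials in these variables having at most $d$ heavy
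exponents. Applied to $d+1$ heavy variables of any monomial, this lowers the
number of heavy exponents. Since the monomials span $\mathbb R^U$, the claim
follows by induction.

\textbf{Step 2: density.} Choose a basis of $\mathbb R^U$ among the monomials
with at most $d$ heavy exponents. A monomial with $a_i<\ell$ is a polynomial of
degree less than $\ell$ on every line in direction $i$. The functions with this
property form a space of dimension $\sum_e\min\{|e|,\ell\}$, where the sum is
over the lines in direction $i$. Hence at least $\sum_e(|e|-\ell)_+$ elements of
the basis have $a_i$ heavy. Summing over $i$ gives
\begin{equation}
\label{eq:density}
\sum_{\text{lines $e$ of }U}(|e|-\ell)_+\leq d\,|U| ,
\end{equation}
where lines in different directions are counted separately.

\textbf{Step 3: orientation.} We show that each line can \emph{accept} at most
$\ell$ of its words so that each word is rejected in at most $d$ directions.
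Consider a network with an arc of capacity $(|e|-\ell)_+$ from the source to each
line $e$ of $U$, an arc of capacity one from $e$ to each of its words, and an
arc of capacity $d$ from each word to the sink. A cut whose source side contains
exactly the words of $U'\subseteq U$ has capacity at least
\[
d|U'|+\sum_e\min\{(|e|-\ell)_+,|e\setminus U'|\}
\geq d|U'|+\sum_e\big[(|e|-\ell)_+-(|e\cap U'|-\ell)_+\big]
\geq\sum_e(|e|-\ell)_+ ,
\]
by \eqref{eq:density} applied to $U'$. An integral maximum flow therefore
saturates the arcs leaving the source, and each line rejects the words to which
it sends flow. Each requirement involves finitely many binary decisions: no
$\ell+1$ words of a line are all accepted by it, and no word is rejected $d+1$
times. By compactness, such a choice exists for all of $\sW(x)$. We fix one for
each $x$.

\textbf{Step 4: prediction.} Given $S$ of length $r-1$, draw a position
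$i\in\{1,\ldots,r\}$ uniformly. For a test input, insert it at position $i$ and
let $G_S$ return the letters accepted by the line in direction $i$ determined by
$S$, or $\emptyset$ if there is no such line.

Let $q$ be the probability that $Z_1$ is not discarded. Condition on $|S|=r-1$
and on $Z_{n+1}$ not being discarded. The sequence obtained by insertion is then
i.i.d.\ and independent of $i$, so the probability of an error is at most $d/r$.
Since $|S|$ is binomial with parameters $n$ and $q$, the overall probability is
at most $dq\,\E[1/(|S|+1)]\leq d/(n+1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:padding}}
\label{app:padding}

\begin{proof}
If $K=0$, then $B<1$, no example is active, and the empty predictor satisfies
both bounds. Assume that $K\geq1$.

\textbf{Step 1: $\DS_K(\sW_L)\leq d$.} Let $W$ be a $K$-pseudo-cube of $\sW_L$.
Let $W'$ consist of all words obtained from words of $W$ by replacing any set of
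letters by $\star$. These words are $(B,B)$-realized. If $w'$ is obtained from
$w$, then the line through $w'$ in direction $i$ contains $\star$ and every label
of the line of $W$ through $w$ in that direction. There are at least
$K+1>c(B+\gamma B)$ such labels. Thus, $W'$ witnesses $(c,\gamma)$-shattering.

\textbf{Step 2: $\DS_{K+k_j}(\sW_j)\leq d$ for every menu and every $j<L$.} Let
$W$ be a $(K+k_j)$-pseudo-cube of $\sW_j$. Each line has more than $K+k_j$
letters. At most $K$ of them are labels, since these lie in the menu, so the line
contains a dummy. At most $K$ of them are dummies, so the line contains at least
$k_j+1>c(t_j+\gamma B)$ labels. Replace every dummy by $\star$. The resulting
words are $(t_j,B)$-realized, and each line of the resulting family contains the
image of a line of $W$. This family therefore witnesses
$(c,\gamma)$-shattering.

\textbf{Step 3: errors of the lists.} For a fresh example $(x,y)$ and an
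independent uniform $u\in\Delta$, define
$a_L=\P[(x,y)\text{ is active},\ y\notin M(x)]$ and, for $j<L$,
\[
a_j=\P[(x,y)\text{ is active},\ y\in M(x),\ y\notin G_j(x)],\qquad
b_j=\P[|h(x)|\leq t_j,\ u\notin G_j(x)] .
\]
The examples kept for each list form a member of the corresponding word class,
with $h$ as a witness. Lemma~\ref{lem:list} gives $\E a_L\leq d/(n+1)$. Applied
conditionally on $M$, it also gives $\E(a_j+b_j)/2\leq d/(n+1)$. The sum of all
the $a_j$ and $b_j$ thus has expectation at most $2dL/(n+1)\leq\gamma/2$. By
Markov's inequality, it is at most $\gamma$ with probability at least $1/2$. We
assume this event. The first claim follows, since the probability in question is
at most $\sum_ja_j$.

\textbf{Step 4: size.} If the level of $x$ is $L$ or $\infty$, then
$\min\{|h(x)|,B\}\geq B-\gamma B$, and so
\[
|g(x)|\leq K\leq c\min\{|h(x)|,B\}+2c\gamma B .
\]
If the level is $j<L$, then $t_j\leq|h(x)|+\gamma B$. Since
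$|G_j(x)|\leq K+k_j$ and $|\Delta|=K$,
\[
|g(x)|\leq|G_j(x)\cap\sY|\leq k_j+|\Delta\setminus G_j(x)|
\leq c|h(x)|+2c\gamma B+|\Delta\setminus G_j(x)| .
\]
The expectation in the second claim is therefore at most
$2c\gamma B+K\sum_jb_j\leq4c\gamma B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{Budget}

We prove a slightly stronger statement, which is needed for problem (C).

\begin{lemma}
\label{lem:budget}
Let $L=\lceil40/\eta\rceil$, $\gamma=1/L$ and $d=\SD_{c,\gamma}(\sH)$, where
$\eta\in(0,1/2]$. The algorithm of Section~\ref{sec:algorithm} uses
$O((d+1)\eta^{-4}\log\frac1{\eta\delta})$ examples, and the sets that it outputs
never have more than $cLk/4$ labels. With probability at least $1-\delta$, its
output has average size at most $(1-\gamma)ck$ and error at most
$\inf\{\err(h):\size(h)\leq k\}+\eta$.
\end{lemma}

\begin{proof}
The sets of a candidate have at most $2cB\leq cLk/4$ labels. The number of
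candidates is at most
\[
\lceil\log_2(2/\delta)\rceil\cdot L\cdot(2L+2)^{2n}\cdot(L+1)^{2L+1}.
\]
By Hoeffding's inequality and a union bound, a fresh sample of size
$O((d+1)L^4\log L+L^2\log\frac1\delta)$ estimates the error of every candidate
within $\gamma$ and its size within $c\gamma B$, with probability at least
$1-\delta/2$. We assume this event. Every accepted candidate then has size at
most $ck-c\gamma B\leq(1-\gamma)ck$. The pairs $(S_1,S_2)$ use
$O(dL^2\log\frac1\delta)$ further examples.

If no hypothesis has size at most $k$, there is nothing more to prove.
Otherwise, fix $h$ with $\size(h)\leq k$ whose error is within $\gamma$ of the
infimum. Let $B$ be the smallest of $k,2k,4k,\ldots$ such that
$\P[|h(x)|>B]\leq16\gamma$. By Markov's inequality, $B\leq kL/8$, so the
algorithm tries this value. With probability at least $1-\delta/2$, some base
predictor $g$ for this $B$ satisfies both bounds of Lemma~\ref{lem:padding}. In
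particular, $\err(g)\leq\err(h)+17\gamma$.

We next exhibit a good thinning of $g$. Using an auxiliary coin, we define an
event $A$ of probability $16\gamma$. If $B=k$, we take $A$ independent of $x$. If
$B>k$, then $\P[|h(x)|>B/2]>16\gamma$, and we take $A$ inside this event. In both
cases,
\[
\E\big[\min\{|h(x)|,B\}\,1_{A^c}\big]\leq k-8\gamma B .
\]
Assign to each bin the conditional probability of $A$ given that bin, rounded up
to a multiple of $\gamma$. Let $\tilde g$ be the resulting thinning. It deletes
the set with probability at most $17\gamma$ overall, so
$\err(\tilde g)\leq\err(h)+34\gamma$. Sizes within a bin differ by at most
$c\gamma B$, so
\[
\size(\tilde g)\leq\E\big[|g(x)|1_{A^c}\big]+c\gamma B
\leq c(k-8\gamma B)+4c\gamma B+c\gamma B=ck-3c\gamma B .
\]
Hence $\tilde g$ is accepted, and the output has error at most
$\err(h)+36\gamma$. This exceeds the infimum by at most $37\gamma\leq\eta$.
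\end{proof}

Note that $\gamma\geq\eta/41$. We will only use $\eta\geq\e/4$, so that
$d\leq\SD_{c,\e/200}(\sH)$. Taking $\eta=\e$ proves the bound on $m_{\rm B}$.

\subsection{Coverage}

The difficulty is that $k^*$ is unknown and unbounded, so a union bound over all
budgets is not available. We first locate the relevant budgets with a nested
family of predictors.

Let $\eta=\e/3$, and take $L$ and $\gamma$ as in Lemma~\ref{lem:budget}. If
$\alpha\geq1-\eta$, we return the empty predictor. Otherwise,
$k^*\geq1-\alpha>\eta$, since $\size(h)\geq1-\err(h)$. Let
$\kappa_i=\eta(1+\gamma)^i$ for $i\geq0$, and let $i^*$ be the least index with
$\kappa_{i^*}>k^*$. Then $\kappa_{i^*}\leq(1+\gamma)k^*$. By
Lemma~\ref{lem:budget}, a successful run with budget $\kappa_i$ has size at most
$ck^*$ if $i\leq i^*$, and error at most $\alpha+\eta$ if $i=i^*$.

\textbf{Step 1: localization.} Run the algorithm with every budget $\kappa_i$ on
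one sample, with confidence parameter $\delta/4$. Let $g_i$ be the outputs and
let $U_j(x)=\bigcup_{i\leq j}g_i(x)$. We always have
\[
|U_j(x)|\leq\frac{cL}4\sum_{i\leq j}\kappa_i\leq cL^2\kappa_j .
\]
The numbers $\err(U_j)$ are the tail probabilities of the single random variable
$\min\{i:y\in g_i(x)\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality,
$O(\eta^{-2}\log\frac1\delta)$ fresh examples estimate all of them within $\eta$,
with probability at least $1-\delta/4$. Let $j$ be the least index whose estimate
is at most $\alpha+2\eta$; if there is none, we return the empty predictor. When
the estimates are accurate and the run with index $i^*$ succeeds, $j$ exists,
$j\leq i^*$, and $\err(U_j)\leq\alpha+3\eta$.

\textbf{Step 2: selection.} The set $I=\{i\geq j:\kappa_i\leq2L^2\kappa_j\}$ has
$O(L\log L)$ elements. On one fresh sample, run the algorithm again for each
$i\in I$, with confidence parameter $\delta/(4|I|)$. On another, estimate the
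errors of these outputs within $\eta$, with probability at least $1-\delta/4$.
Return the output of least index whose estimate is at most $\alpha+2\eta$, or
$U_j$ if there is none.

With probability at least $1-\delta$, all these events hold, and the error is at
most $\alpha+3\eta$. If $i^*\in I$, the index returned is at most $i^*$, so the
size is at most $ck^*$. If $i^*\notin I$, every index of $I$ is below $i^*$, and
$k^*\geq\kappa_{i^*}/2>L^2\kappa_j$. Then every possible output, including $U_j$,
has size at most $ck^*$. This proves the bound on $m_{\rm C}$.

\subsection{Penalty}

We \emph{truncate} a predictor by replacing each set of more than $1/\lambda$
labels by $\emptyset$. Truncation never increases the loss
$1_{y\notin g(x)}+\lambda|g(x)|$, and it makes this loss take values in $[0,2]$.

\begin{lemma}
\label{lem:penalty}
For every class and all $\eta\leq1/8$ and $\delta\leq1/4$,
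\[
m_{\rm P}(4\eta,2\delta)\leq
\min\{m_{\rm B}(\eta,\delta),m_{\rm C}(\eta,\delta)\}
+O\Big(\eta^{-2}\log\frac1{\eta\delta}\Big).
\]
The same holds when all learners are given the marginal distribution of $x$.
\end{lemma}

\begin{proof}
For $i=1,\ldots,\lceil1/\eta\rceil$, run on one sample either the learner for (B)
with $k=i\eta/(c\lambda)$, or the learner for (C) with
$\alpha=\min\{1,i\eta\}$. Truncate the outputs and add the empty predictor.

Let $h$ minimize $\sL_{c\lambda}$ within $\eta$. If $\sL_{c\lambda}(h)\geq1$, the
empty predictor has loss at most $\sL_{c\lambda}(h)$. Otherwise, some $i$
satisfies $\size(h)\leq k\leq\size(h)+\eta/(c\lambda)$, respectively
$\err(h)\leq\alpha\leq\err(h)+\eta$. With probability at least $1-\delta$, that
run returns $g$ with $\sL_\lambda(g)\leq\sL_{c\lambda}(h)+2\eta$. A fresh sample
of the stated size estimates all the losses within $\eta/2$ with probability at
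least $1-\delta$. The predictor with the least estimate then solves (P) with
accuracy $4\eta$.
\end{proof}

Taking $\eta=\e/4$ and using Lemma~\ref{lem:budget} completes the proof of
Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first prove a bound in expectation.

\begin{lemma}
\label{lem:lower}
Let $(x_1,\ldots,x_d)$, with $d\geq1$, be $(c,\gamma)$-shattered with witnesses
$t$, $B$ and $W$, and let $\lambda=\gamma/(4cB)$. There is a random distribution
$\sD_w$, whose marginal on $\sX$ is fixed, such that the output $g$ of any
learner using $m\leq\gamma d/8$ examples satisfies
\[
\E\Big[\sL_\lambda(g)-\inf_{h\in\sH}\sL_{c\lambda}(h)\Big]\geq\frac{\gamma^2}{24}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=1/\lambda$, and let $J$ be a set of $\lceil\Lambda\rceil$ labels
that do not occur in $W$. Draw $w\in W$ with probability proportional to
$\Lambda^{|\{i:w_i=\star\}|}$. To sample from $\sD_w$, draw an index $i$
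uniformly and output $x_i$. The label is $w_i$ if $w_i\in\sY$, and is uniform in
$J$ if $w_i=\star$. We call one minus a penalized loss the \emph{gain}.

Fix $i$, condition on the other coordinates $w_{-i}$, and let $N$ be the number
of labels in the corresponding line. Then $w_i=\star$ with probability
$\Lambda/(N+\Lambda)$, and each of the $N$ labels has probability
$1/(N+\Lambda)$.

\textbf{Gain of the comparator.} Let $h_w$ realize $w$. With penalty $c\lambda$,
its gain at index $i$ is at least $1-c\lambda B=1-\gamma/4$ if $w_i\in\sY$, and
at least $-c\lambda t$ otherwise. Its conditional expected gain is thus at least
\[
f(N)=\frac{N(1-\gamma/4)-ct}{N+\Lambda}.
\]
The function $f$ is increasing, and $N>N_0=c(t+\gamma B)$, where $N_0\leq2cB$.
Therefore,
\begin{equation}
\label{eq:gain}
f(N)\geq\frac{c\gamma B-\gamma N_0/4}{N_0+4cB/\gamma}
\geq\frac{c\gamma B/2}{6cB/\gamma}=\frac{\gamma^2}{12}.
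\end{equation}
Since $t\leq B$, we also have $ct\leq N/(1+\gamma)\leq N(1-\gamma/2)$, which
gives $f(N)\geq\frac\gamma4\cdot\frac{N}{N+\Lambda}$. Let
$\rho=\frac1d\sum_i\P[w_i\neq\star]$. The expected gain $\Gamma$ of $h_w$ then
satisfies both $\Gamma\geq\gamma^2/12$ and $\Gamma\geq\gamma\rho/4$.

\textbf{Gain of the learner.} The indices drawn for the sample are independent
of $w$. Suppose that $i$ is not among them. Given $w_{-i}$, the set $g(x_i)$ is
then independent of the test label at index $i$, and this label takes each value
with probability at most $1/(N+\Lambda)\leq\lambda$. Each label of $g(x_i)$ costs
$\lambda$, so the expected gain at $i$ is at most zero.

The index $i$ is drawn with probability at most $m/d$. In that case, the gain at
$i$ is at most one if $w_i\in\sY$. It is at most zero if $w_i=\star$, because the
test label is then a fresh uniform element of $J$ and $1/|J|\leq\lambda$. The
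expected gain of the learner is therefore at most
$\rho m/d\leq\gamma\rho/8\leq\Gamma/2$. The difference of the two expected gains
is at least $\Gamma/2\geq\gamma^2/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a learner for (P) with parameters $\e,\delta\leq\gamma^2/100$, and truncate
its output. Its expected excess loss is at most $\e+2\delta<\gamma^2/24$ under
every distribution. By Lemma~\ref{lem:lower}, it uses more than $\gamma d/8$
examples whenever a sequence of length $d\geq1$ is shattered. The marginal of $x$
does not depend on $w$, so it may be given to the learner. The statements about
(B) and (C) follow from Lemma~\ref{lem:penalty}.
\end{proof}

\section{Proofs of the consequences and examples}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Apply Lemma~\ref{lem:lower} with $c=1$. The marginal of $x$ is fixed, so a
learner can compute $\size(h)$ exactly for every $h$. Let it minimize, up to an
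arbitrarily small tolerance, the empirical error plus $\lambda\size(h)$. By the
standard uniform deviation bound for classes of VC dimension $v$, its expected
excess loss with $m\geq1$ examples is $O(\sqrt{(v+1)/m})$. Hence
$\lfloor\gamma d/8\rfloor=O((v+1)/\gamma^4)$ for every shattered sequence of
length $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
We use the following observation. In a shattering family, any coordinate of a
word can be changed to $\star$, or to a label, without leaving the family.

(a) Since $\star$ occurs in a shattering family, we have $t\geq1$, and every line
contains more than $\ell$ labels. The words without $\star$ thus form an
$\ell$-pseudo-cube. Conversely, given an $\ell$-pseudo-cube, replace letters by
$\star$ in all possible ways, as in Step 1 of Appendix~\ref{app:padding}. With
$t=B=1$, this gives a shattering family, because $\ell+1>\ell(1+\gamma)$.

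(b) Let $t$, $B$ and $W$ witness shattering at any scale, and let
$t'=\min\{\lfloor t\rfloor,s\}$. The words of $W$ are $(t',s)$-realized, and
each line contains at least $t'+1$ labels. This exceeds $t'+\gamma s$ for all
$\gamma<1/s$.

(c) If $ca<b$, take $t=a$, $B=b$ and $W=([b]\cup\{\star\})^d$ at $d$ distinct
inputs. For $\gamma$ small enough, $b>c(a+\gamma b)$, so the dimension is
infinite. If $ca\geq b$, a line containing $\star$ forces $t\geq a$, and it has
at most $b\leq ct$ labels. The dimension is then zero at every scale.

(d) Any $q$ labels of $\sY_q$ are shattered in the VC sense. For
$\gamma\leq1/q$, take $d=t=B=q^2-q$ and $W=(\sY_q\cup\{\star\})^d$. Every word
is realized, and $q^2>(1+\gamma)(q^2-q)$. Hence $\SD_{1,\gamma}\geq q^2-q$.

Conversely, let $t$, $B$ and $W$ witness shattering with $d\geq2$. The family $W$
contains a word with a label in the first coordinate and $\star$ elsewhere. Let
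$\sY_q$ be the block of this label. Then $t\geq q^2-q$, and the line through this
word in the second direction has all its labels in $\sY_q$. Thus,
$q^2>t+\gamma B\geq(1+\gamma)(q^2-q)$, which gives $q<1+1/\gamma$. Every line has
at least $\lfloor t\rfloor+1$ labels. If $d\geq\lfloor t\rfloor+2$, we can
therefore fill $\lfloor t\rfloor+1$ coordinates with distinct labels, one at a
time, and leave a $\star$. No set of size at most $t$ realizes such a word. Hence
$d\leq\lfloor t\rfloor+1\leq q^2<(1+1/\gamma)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, let
$q=\min\{\alpha,1-\alpha\}/2$. We show that a learner at level $\alpha$ solves
(P) for all $\lambda\leq q$, with a sample size independent of $\lambda$.

For $\alpha'\in[0,1]$, let $\beta=(\alpha-q\alpha')/(1-q)$, which lies in
$[0,1-q]$. Let $Q$ be the distribution with input $x_0$ whose label is $y_0$ with
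probability $1-\beta$, and is otherwise uniform over $\lceil1/\lambda\rceil$
other labels. Since $1-\beta\geq\lambda$, the set $\{y_0\}$ minimizes the
penalized loss under $Q$. We run the learner with accuracy $q\eta$ on
$\sD'=q\sD+(1-q)Q$, from which we can sample.

Suppose that $\err(h)\leq\alpha'\leq\err(h)+\eta$ and $\size(h)<\infty$ under
$\sD$. Under $\sD'$, the error of $h$ lies in $[\alpha-q\eta,\alpha]$. A
successful output $g$ therefore has penalized loss at most that of $h$ plus
$2q\eta$ under $\sD'$. Since $h$ is optimal under $Q$, we obtain
$\sL_\lambda(g)\leq\sL_\lambda(h)+2\eta$ under $\sD$. Trying a grid of values
$\alpha'$ and validating, as in Lemma~\ref{lem:penalty}, solves (P).

In Lemma~\ref{lem:lower}, we have $B\geq1$ because some label is realized, so
$\lambda\leq\gamma/4$. The proof of Theorem~\ref{thm:lower} now shows that
$\SD_{1,\gamma}$ is finite for all $\gamma\leq q$, and hence for all $\gamma$.
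\end{proof}

\section{Proof of Theorem~\ref{thm:online}}
\label{app:online}

\begin{proof}
\textbf{Lower bound.} Take a $(t,B)$-tree of depth $T$, and define $\lambda$,
$\Lambda$ and $J$ as in Lemma~\ref{lem:lower}. Follow a random path from the
root, giving weight $\Lambda$ to the edge $\star$ and weight one to each other
edge. Present the label of the edge taken, or a uniform element of $J$ if that
edge is $\star$. Given the past, each label has probability at most $\lambda$, so
the expected gain of the learner is at most zero in each round. By
\eqref{eq:gain}, a hypothesis realizing the path has expected gain at least
$\gamma^2/12$ per round.

\textbf{A learner with advice.} Let $\gamma=1/L$, $B=\sqrt L/(c\lambda)$ and
$t_j=j\gamma B$ for $1\leq j\leq L$. For $V\subseteq\sH$, let $\rank_j(V)$ be the
largest depth of a $(t_j,B)$-tree realized by $V$, with
$\rank_j(\emptyset)=-1$. Learner $j$ maintains a set $V$, initially $\sH$. On
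input $x$, it considers
\[
V_\star=\{h\in V:|h(x)|\leq t_j\},\qquad
V_y=\{h\in V:y\in h(x),\ |h(x)|\leq B\}.
\]
If $V=\emptyset$ or $\rank_j(V_\star)<\rank_j(V)$, it abstains. Otherwise, it
outputs the list $\{y:\rank_j(V_y)=\rank_j(V)\}$. This list has at most
$c(t_j+\gamma B)$ labels, since otherwise $V$ would realize a deeper tree with
root $x$. The combined prediction is the intersection of the lists output, or
$\emptyset$ if all the learners abstain. It is truncated before use.

Fix a comparator $h$. Learner $j$ makes a \emph{mistake} in two cases. If it
abstains and $|h(x)|\leq t_j$, it replaces $V$ by $V_\star$. If it outputs a list
that misses $y$, while $y\in h(x)$ and $|h(x)|\leq B$, it replaces $V$ by $V_y$.
Each update keeps $h$ in $V$ and lowers the rank. Hence there are at most $dL$
mistakes in total, and a round with a mistake costs at most two.

Consider a round without mistakes. If $|h(x)|\leq B$, the learner of least index
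$j$ with $|h(x)|\leq t_j$ outputs a list. The intersection then has at most
$c|h(x)|+2c\gamma B$ labels, and it contains $y$ whenever $h(x)$ does. The excess
loss is at most $2c\lambda\gamma B=2/\sqrt L$. If $|h(x)|>B$, the same bound on
the size holds, and the excess loss is at most $1+2/\sqrt L$. Each round of the
latter kind costs $h$ more than $\sqrt L$. If the total loss of $h$ is at most
$T$, there are at most $T/\sqrt L$ such rounds, and the total excess loss is at
most $3T/\sqrt L+2dL$. If the total loss of $h$ exceeds $T$, the empty predictor
does better than $h$.

\textbf{Removing the advice.} The procedure above depends on $h$ only through at
most $dL$ instructions, each of which names a round, a learner and one of the two
kinds of update. The label needed for an update is observed. Create one expert for
each such set of instructions, and one for the empty predictor. There are at most
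$N=(2LT+1)^{dL+1}$ experts, with losses in $[0,2]$. The exponential weights
algorithm has expected regret at most $\sqrt{2T\ln N}$ with respect to them,
which gives the upper bound. The last statement follows by letting $T$ and then
$L$ tend to infinity.
\end{proof}

\section{Future work}

Our bounds match in their linear dependence on the dimension, but not in the
accuracy. The upper bound uses a scale of order $\e$ and the lower bound a scale
of order $\sqrt\e$, and we do not expect the factor $\e^{-4}$ to be optimal. The
lower bound also uses labels outside the shattering family. If the data is
promised to stay within a small label set, the upper bound remains valid, but
finiteness of the size dimension is no longer shown to be necessary. We do not
characterize learnability at a single coverage level without the assumption of
Proposition~\ref{prop:level}. Finally, the algorithm is not computationally
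efficient, and it would be interesting to extend the results from cardinality to
volume.

\end{document}
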